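\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{myDef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myass}{Assumption}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\newtheorem{mythm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\blacksquare$\par\smallskip}

\title{\bf A Mixing-Time Error Bound for Distributed Monitoring of Robot Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we bound the error of the algorithm of Yan and Julius, in which $N$ robots track generalized moments of their swarm by Kalman filtering and randomized gossip. For speed limit $u_{\max}$ and spectral gap $1-\lambda_2$, their steady-state bound has order $u_{\max}\sqrt N/(1-\lambda_2)$. A standard spectral argument lowers $\sqrt N$ to $\ln N$. For any fixed connected network, Gaussian noise and a Lipschitz moment function, we show that the expected largest error in steady state is $O(u_{\max}(\tau+R\ln N\sqrt{\ln\ln N}))$. Here $\tau$ is the mixing time of the mean gossip matrix and $R$ is the largest effective resistance across a link. The factor $\sqrt{\ln\ln N}$ cannot be replaced by one of smaller order. In a sufficiently large workspace, some motion produces a centroid error of order at least $u_{\max}(\tau+N\ln N)$. The worst case is then $\Theta(u_{\max}\tau)$ on connected disk graphs of bounded degree with uniform neighbor selection. We also bound the higher moments of the error and derive a monitoring rule from them. The constants in the upper bound are very large.
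\end{abstract}

\section{INTRODUCTION}

Requirements on a robot swarm often concern collective quantities, such as its centroid or its spread, which no single robot can measure. A robot that checks such a requirement has to rely on an estimate formed through local communication. Its verdict can be trusted only when the requirement is met or missed by more than the estimation error. The error bound therefore decides which requirements can be monitored.

Yan and Julius \cite{YJ} (see also \cite{YJ2}) express these requirements in Swarm Signal Temporal Logic (SwarmSTL) over \textit{generalized moments (GMs)}. They estimate the GMs by a \textit{generalized moments consensus algorithm (GMCA) with Kalman filter (KF)}. Their main result bounds the expected largest error among the $N$ agents, whatever the motion. As time grows, this bound tends to
\begin{equation}
\mathcal L u_{\max}\sqrt{2N}/(1-\lambda_2),\label{old}
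\end{equation}
where $\mathcal L$ is a Lipschitz constant, $u_{\max}$ is the speed limit, and $\lambda_2$ is the second eigenvalue of the mean gossip matrix.

In this paper, we keep the algorithm, the fixed connected network and the Gaussian noise model. We replace (\ref{old}) by
\begin{equation}
C\mathcal L u_{\max}\big(\tau+R\ln N\sqrt{\ln\ln N}\big)\label{new}
\end{equation}
for $N\ge3$ (Theorems \ref{static} and \ref{dynamic}). Here $C$ is universal, $\tau$ is the total variation mixing time, and $R$ is the largest effective resistance across a link. The motion may react to past exchanges and measurements. The same bound holds for the $L^p$ norm of the error up to $p=\ln N$.

The factor $\sqrt{\ln\ln N}$ is the smallest possible, even on sparse networks whose links are all equally likely (Theorem \ref{sharp}). When the workspace leaves enough room, the worst centroid error is at least of order $u_{\max}(\tau+N\ln N)$. Thus (\ref{new}) gives its exact order whenever $\tau$ is the larger term, and is within $O(\sqrt{\ln\ln N})$ of it whenever $R=O(N)$.

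\textbf{Related Work.} Dynamic average consensus is surveyed in \cite{Kia}. The mean-square analysis of gossip by Boyd et al.\ \cite{Boyd} readily gives (\ref{old}) with $O(\ln N)$ in place of $\sqrt N$; see (\ref{spectral}). Spectral bounds of this form are also standard in load balancing \cite{SS,Ber25}, and we know of no better general bound for our problem. Bound (\ref{new}) improves on the spectral one by a factor of order $\ln N$ on rings and grids, and $\ln N/\ln\ln N$ on hypercubes.

Finer results are known for random inputs. Berenbrink et al.\ \cite{Ber23} and Kraizberg \cite{Kr} use effective resistances to treat loads that arrive at uniformly random places. Elboim, Peres and Peretz \cite{EPP} treat independent, identically distributed initial values. Our inputs are worst-case. Bajovi\'c et al.\ \cite{Baj} find the large deviation rate of gossip on a fixed network as time tends to infinity.

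Our proofs use several existing ideas. Time reversal and entropy dissipation for averaging appear in \cite{AL}. An exponential supermartingale controls the spreading of mass in \cite{EPP}, and fluctuations around the mean flow are studied in \cite{Sau}. We also use the analyticity theorem of Liskevich and Perelmuter \cite{LP}. The stretched paths in our extremal network are in the spirit of \cite{DP}. The main new steps are the concentration inequality of Lemma \ref{conc} and the induction on scales of Lemma \ref{scales}.

\section{SWARM MODEL AND SPECIFICATIONS}

\subsection{Dynamics and Generalized Moments}

There are $N\ge2$ agents in a bounded workspace $S\subset\mathbb R^2$. Indexing each input by the slot in which it acts, we write
\[
s^j(k)=s^j(k-1)+u^j(k),\qquad \|u^j(k)\|_\infty\le u_{\max}.
\]

\begin{myDef}
\cite{YJ} The GM of a polynomial $P$ is $\eta(k)=\frac1N\sum_jP(s^j(k))$.
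\end{myDef}

Let $\mathcal L$ be a Euclidean Lipschitz constant of $P$ on $S$. State estimates can fall outside $S$, so there we replace $P$ by an $\mathcal L$-Lipschitz extension. The centroid coordinate $P(s)=s_x$ is left unchanged and has $\mathcal L=1$.

\subsection{Past-Time SwarmSTL}

Let $\boldsymbol\eta$ be a vector of $v$ GMs. We consider formulas built from atoms $\mathbf a^T\boldsymbol\eta\le b$ by Boolean connectives and the operator \textit{Since} with bounded intervals. The robustness degree $r(\boldsymbol\eta,\phi,k)$ is $b-\mathbf a^T\boldsymbol\eta(k)$ for an atom. For other formulas it is obtained by sign changes, minima and maxima. A positive value implies satisfaction, and a negative value implies violation.

\section{PROBLEM STATEMENT AND APPROACH}

In each slot a uniformly chosen agent $i$ contacts agent $j$ with probability $W_{ij}$. The slot is idle if $j=i$. The link $e=\{i,j\}$ is thus used with probability $c_e=(W_{ij}+W_{ji})/N$. Let $E$ be the set of links with $c_e>0$. With $\mathbf e_i$ the coordinate vectors, put
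\begin{gather*}
b_e=\mathbf e_i-\mathbf e_j,\qquad \nabla_ef=b_e^Tf,\\
V_e=I-\tfrac12b_eb_e^T,\qquad L=\textstyle\sum_ec_eb_eb_e^T.
\end{gather*}
The matrix $V(k)$ equals $V_e$ if slot $k$ uses $e$, and $I$ if the slot is idle. Its mean is $V=I-L/2$, with second largest eigenvalue $\lambda_2$.

\begin{myass}\label{a1}
The graph with link set $E$ is fixed and connected. Each $V(k)$ is independent of all exchanges, inputs, states and estimates up to slot $k-1$.
\end{myass}

In particular, $u^j(k)$ may depend on $V(1),\dots,V(k)$. The two network parameters are
\begin{align*}
\tau&=\min\{t:\max_i\|V^t\mathbf e_i-\one/N\|_1\le\tfrac12\},\\
R&=\max_{e\in E}b_e^TL^+b_e\le1/\min_{e\in E}c_e.
\end{align*}

Let $\hat s^j$ be the state estimate of agent $j$, and let $\hat\theta^j=P(\hat s^j)$. The GMCA with KF of \cite{YJ} starts at $\zeta(0)=\hat\theta(0)$ and runs
\begin{equation}
\zeta(k)=V(k)\zeta(k-1)+\hat\theta(k)-\hat\theta(k-1).\label{alg}
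\end{equation}
For a random vector $x$ and $p\ge1$, write
\[
\|x\|_{\infty,p}=(\E\|x\|_\infty^p)^{1/p},\qquad q=\max\{p,\ln N,3\}.
\]
The letters $c,C$ denote positive universal constants.

\textbf{Problem 1:} Bound $\|\zeta(k)-\eta(k)\one\|_{\infty,p}$ uniformly over the motion, and decide how far the bound can be improved. The case $p=1$ is the quantity studied in \cite{YJ}.

\textbf{Problem 2:} Give a monitoring rule with a prescribed probability that any agent issues a wrong verdict.

We reduce Problem 1 to the time that gossip needs to halve the maximum norm of a static disagreement. The value held by an agent is a random weighted average of earlier values. Once the weights are smooth, their further evolution stays close to its mean with very high probability. The task is therefore to bound the time until the weights become smooth. An entropy argument alone gives order $Rq\ln q$, and an induction on scales lowers this to $Rq\sqrt{\ln q}$. Problem 2 is then solved in Section \ref{mon} by taking $p$ logarithmic in the inverse error probability.

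\section{ERROR OF GENERALIZED MOMENTS CONSENSUS WITH KALMAN FILTER}

\subsection{State Estimator}

Agent $j$ measures $s^j(k)+v^j(k)$, knows its own input, and runs the KF.

\begin{myass}\label{a2}
The initial estimation errors and the noises $v^j(k)$ are centered Gaussian vectors. They are independent of each other and of the exchanges. Their covariances $\Sigma(0)$ and $K_v$ are positive definite, with traces at most $\sigma^2$.
\end{myass}

\begin{mylem}\label{kf}
For $k\ge1$, the error $\tilde s^j=\hat s^j-s^j$ satisfies $(\E\|\tilde s^j(k)\|_2^p)^{1/p}\le\sigma\sqrt{p/k}$. Moreover,
\[
\|\hat\theta(k)-\hat\theta(k-1)\|_{\infty,p}\le\mathcal L\big(\sqrt2u_{\max}+4\sigma\sqrt q/k\big).
\]
\end{mylem}

\begin{pf}
The inputs cancel from the error recursion of the KF. Hence $\tilde s^j(k)$ is centered Gaussian with covariance $\Sigma(k)=(\Sigma(0)^{-1}+kK_v^{-1})^{-1}\preceq K_v/k$. Its increment is centered Gaussian with covariance $\Sigma(k-1)-\Sigma(k)$. For $k\ge2$, diagonalizing $K_v^{-1/2}\Sigma(0)K_v^{-1/2}$ bounds this matrix by $K_v/(k(k-1))$. Its trace is thus at most $2\sigma^2/k^2$ for all $k\ge1$.

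The length of a centered Gaussian vector with covariance $\Sigma$ has $L^p$ norm at most $\sqrt{p\operatorname{tr}\Sigma}$. This proves the first claim. It also bounds the $L^q$ norm of the largest of the $N$ increments by $N^{1/q}\sqrt{2q}\,\sigma/k\le4\sigma\sqrt q/k$. The Lipschitz property gives the second claim.
\end{pf}

\subsection{Static Consensus}

Let $\Phi(k,t)=V(k)\cdots V(t+1)$, with $\Phi(k,k)=I$.

\begin{myDef}
The \textit{halving time} $T_p$ is the least integer $t$ such that $\|\Phi(t,0)g\|_{\infty,p}\le\frac12$ for every deterministic $g\perp\one$ with $\|g\|_\infty\le1$.
\end{myDef}

Averaging never increases the maximum norm. Conditioning on successive blocks of $T\ge T_p$ slots therefore gives
\begin{equation}
\|\Phi(k,t)g\|_{\infty,p}\le2^{-\lfloor(k-t)/T\rfloor}\|g\|_{\infty,p}\label{sub}
\end{equation}
for every random $g\perp\one$ that is independent of the exchanges after slot $t$.

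Each $V(k)$ is an orthogonal projection, so $\E\|V(k)g\|_2^2=g^TVg$ for deterministic $g$ \cite{Boyd}.\footnote{The mean-square contraction factor is thus $\lambda_2$. In \cite{YJ} it is quoted as $\lambda_2^2$. Correcting this changes (\ref{old}) by a factor of at most two.} For $g$ as in the definition, this yields $\E\|\Phi(t,0)g\|_\infty^q\le N\lambda_2^t$, and hence the spectral bound
\begin{equation}
T_p\le\lceil2q/(1-\lambda_2)\rceil.\label{spectral}
\end{equation}

To go further, let the slots occur at the points of an independent Poisson process of rate one. Each link $e$ then \textit{rings} independently at rate $c_e$. Let $\Psi(t,t')$ be the product of the matrices used in $(t',t]$, and let $\Psi_t=\Psi(t,0)$. Its mean is $H_t=\ee^{-tL/2}$. By time reversal, $\Psi_t^T$ has the same law as $\Psi_t$. For $n>0$ put
\[
G_n=(I+nRL)^{-1},\qquad D_n=I-G_n=nRLG_n.
\]
The matrix $G_n$ is a mixture of the $H_t$, so it is symmetric and doubly stochastic.

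For $a\ge0$ let $X_a(f)=\sum_i(|f_i|-a)_+$. This is the $\ell_1$ distance from $f$ to the cube $[-a,a]^N$, attained by truncating the entries of $f$. It follows that
\begin{equation}
\begin{gathered}
X_{a+b}(f+g)\le X_a(f)+X_b(g),\\
X_{ta}(tf)=tX_a(f),\qquad X_a(Qf)\le X_a(f),
\end{gathered}\label{X}
\end{equation}
where $t>0$ and $Q$ is any contraction of both $\ell_1$ and $\ell_\infty$. Examples of such $Q$ are $\Psi_t$, $H_t$, $G_n$ and $D_n/2$.

We use two standard inequalities for $e\in E$:
\begin{equation}
(\nabla_ef)^2\le R\,f^TLf,\qquad|\nabla_ef|\le\tfrac R2\|Lf\|_1.\label{res}
\end{equation}
Both come from $\nabla_ef=\langle L^+b_e,Lf\rangle$. The first is Cauchy--Schwarz. For the second, $Lf\perp\one$, and the entries of $L^+b_e$ range over an interval of length $b_e^TL^+b_e$ by the maximum principle (cf.\ \cite[Lemma 3.4]{Kr}).

Call $f$ \textit{$n$-smooth} if either $f=G_nh$ with $\|h\|_1\le1$, or $\|f\|_1\le1$ and $\|f\|_\infty\le1/n$. Scalar functions of vectors are taken entrywise.

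\begin{mylem}\label{conc}
Let $f$ be $n$-smooth, $t\ge0$ and $y=(\Psi_t-H_t)f$. For $0<\delta\le1$ and $\|g\|_\infty\le1$,
\begin{align}
\Pr(|\langle y,g\rangle|>\delta)&\le2\ee^{-\delta^2n/64},\label{c1}\\
\Pr(X_{32/(\delta n)}(y)>\delta)&\le\ee^{-\delta^2n/64}.\label{c2}
\end{align}
\end{mylem}

\begin{pf}
Suppose first that $f\ge0$. For $0\le r\le t$ let $w_r=H_{t-r}f\ge0$ and $g_r=\Psi_rg$. We have $|\nabla_ew_r|\le1/n$. If $f=G_nh$, this follows from (\ref{res}) and $\|LG_nh\|_1\le2/(nR)$. Otherwise it follows from $0\le w_r\le1/n$.

Fix $0<\beta\le n/8$, and put $\psi(x)=x+4\beta x^2/n$ and $Y_r=\langle w_r,\psi(g_r)\rangle$. Let $A_e=-\frac12\nabla_ew_r\,\nabla_e\psi(g_r)$. Between rings, $Y_r$ has derivative $-\sum_ec_eA_e$. A ring of $e=\{i,j\}$ changes it by
\[
A_e-\tfrac\beta n\big(w_r(i)+w_r(j)\big)(\nabla_eg_r)^2.
\]
Since $|\psi'|\le2$ on $[-1,1]$, we have $|A_e|\le|\nabla_ew_r||\nabla_eg_r|\le2/n$. Also $(\nabla_ew_r)^2\le(w_r(i)+w_r(j))/n$. The jump is therefore at most $A_e-\beta A_e^2$.

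The drift of $\ee^{\beta Y_r}$, divided by its value, is at most
\[
\sum_ec_e\big(\ee^{\beta A_e-\beta^2A_e^2}-1-\beta A_e\big)\le0,
\]
because $\ee^{x-x^2}\le1+x$ for $x\ge-\frac12$. So $\ee^{\beta Y_r}$ is a supermartingale. Now $Y_t\ge\langle f,\Psi_tg\rangle$ and $Y_0\le\langle H_tf,g\rangle+4\beta/n$. Time reversal gives $\E\ee^{\beta\langle y,g\rangle}\le\ee^{4\beta^2/n}$.

Every $n$-smooth vector is a difference of two nonnegative ones. By Cauchy--Schwarz, in general
\[
\E\ee^{\lambda\langle y,g\rangle}\le\ee^{16\lambda^2/n}\qquad(0<\lambda\le n/16).
\]
Average this over uniformly random $g\in\{-1,1\}^N$. Since $\cosh x\ge\ee^{(|x|-1)_+}$, we get
\[
\E\ee^{\lambda X_{1/\lambda}(y)}\le\E\prod_i\cosh(\lambda y_i)\le\ee^{16\lambda^2/n}.
\]
Markov's inequality with $\lambda=\delta n/32$ proves both claims.
\end{pf}

The square root in (\ref{new}) comes from the following property of the mean flow.

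\begin{mylem}\label{mean}
Let $\Delta\ge1$, $0<\delta\le1$, $\|h\|_1\le1$ and $\|h\|_\infty\le a\ee^\Delta$. If $t\ge6nR\sqrt\Delta/\delta$, then $X_a(D_nH_th)\le\delta$.
\end{mylem}

\begin{pf}
We use the following theorem \cite{LP,HKV}. For $1<r<\infty$, a symmetric Markov semigroup extends analytically to contractions of complex $L^r$ in the sector $|\arg z|<\arccos|1-2/r|$.

Take $r=1+1/\Delta$. The sine of this angle is $2\sqrt{r-1}/r\ge\Delta^{-1/2}$. Cauchy's estimate for $z\mapsto\ee^{-zL}$ at $z=t/2$ gives $\|LH_t\|_{r\to r}\le2\sqrt\Delta/t$. Hence $\|D_nH_th\|_r\le(\delta/3)\|h\|_r$. Since $X_a(y)\le a^{1-r}\|y\|_r^r$ and $\|h\|_r^r\le\ee\,a^{r-1}$, we obtain $X_a(D_nH_th)\le\ee(\delta/3)^r\le\delta$.
\end{pf}

For the random flow, we first prove an estimate with $\Delta$ in place of $\sqrt\Delta$. It is stated for identities of the form
\begin{equation}
\Psi_Tf=y+\sum_{l=1}^m\Psi(T,\nu_l)G_nh_l,\label{split}
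\end{equation}
where the $\nu_l\le T$ are stopping times and $h_l$ is determined at time $\nu_l$. We call (\ref{split}) a \textit{splitting} with remainder $y$. By the strong Markov property, Lemma \ref{conc} applies to each suitably normalized summand, conditionally on the past at $\nu_l$.

\begin{mylem}\label{ent}
For $0<\delta\le1$ there is a constant $C_\delta$ with the following property. Let $\Delta\ge1$, $\|f\|_1\le1$, $\|f\|_\infty\le a\ee^\Delta$ and $T=C_\delta nR\Delta$. Then there is a splitting with $m=2$, $\|h_l\|_1\le1$, $\|h_l\|_\infty\le\|f\|_\infty$, $\|y\|_1\le2$ and
\[
\Pr(X_{2a}(y)>2\delta)\le2\ee^{-n}.
\]
\end{mylem}

\begin{pf}
Suppose first that $f\ge0$. Let $\nu$ be the first time at which $z=\Psi_tf$ satisfies $X_a(D_nz)\le\delta$. We show that $\Pr(\nu>T)\le\ee^{-n}$.

Put $\alpha=\delta/5$, $b=\alpha a$ and $h=(\sqrt z-\sqrt b)_+$. Then $0\le z-h^2\le2\sqrt{bz}\le\alpha z+a$. So $z-h^2$ is the sum of a vector with entries in $[0,a]$ and a vector of $\ell_1$ norm at most $\alpha$. This gives $X_a(D_nz)\le\|D_nh^2\|_1+2\alpha$.

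We have $\|\sqrt{G_nh^2}\|_2=\|h\|_2\le1$, and $\sqrt{G_nh^2}\ge G_nh$ by Jensen's inequality. Cauchy--Schwarz then yields
\begin{align*}
\|D_nh^2\|_1^2&\le4\big\|h-\sqrt{G_nh^2}\big\|_2^2\\
&\le8\langle h,D_nh\rangle\le8nR\,h^TLh.
\end{align*}
With $\beta=n/\alpha^2$, it follows that $\xi:=\beta R\,h^TLh\ge1$ before time $\nu$. By (\ref{res}), $\beta(\nabla_eh)^2\le\xi$. Since $1-\ee^{-x}\ge x/(2\xi)$ on $[0,\xi]$, before time $\nu$ we have
\begin{equation}
\sum_ec_e\big(1-\ee^{-\beta(\nabla_eh)^2}\big)\ge\frac1{2R}.\label{rate}
\end{equation}

Let $U(z)=\sum_i\chi(z_i)$, where $\chi(x)=x\ln(x/b)-x+b$ for $x\ge b$ and $\chi(x)=0$ otherwise. Averaging two entries $x\ge x'$ with $x>b$ lowers $U$ by
\[
\int_{x'}^x\min(x-r,r-x')\chi''(r)\,dr\ge\frac{(x-\max(x',b))^2}{4x}.
\]
So a ring of $e$ lowers $U$ by at least $(\nabla_eh)^2/4$. This is also true when both entries are at most $b$.

By (\ref{rate}), $\exp(4\beta U(z)+t/(2R))$ stopped at $\nu$ is a supermartingale. As $U\ge0$ and $U(f)\le\Delta+\ln(1/\alpha)$,
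\[
\Pr(\nu>T)\le\exp\big(4\beta(\Delta+\ln\tfrac1\alpha)-\tfrac T{2R}\big)\le\ee^{-n}
\]
for a suitable $C_\delta$.

In general, write $f=f_1+f_2$ with $f_1=\max(f,0)$. Let $\nu_l$ be the minimum of $T$ and the time $\nu$ for $|f_l|$. Take $h_l=\Psi_{\nu_l}f_l$ and $y=\sum_l\Psi(T,\nu_l)D_nh_l$. The claims follow from (\ref{X}).
\end{pf}

We now transfer the rate of Lemma \ref{mean} to the random flow. Fix the constants
\begin{gather*}
M=256,\qquad m=8M,\qquad\varepsilon=2^{-m-4}M^{-2},\\
\delta_0=\frac{\varepsilon}{6m2^m},\qquad B=\frac{128M}{\delta_0^2},\qquad\Lambda=(3m+4)2^m.
\end{gather*}

\begin{mylem}\label{scales}
Let $w\ge9$, and put $w_j=M^jw$, $n_j=Bw_j$ and $\Delta_j=M^j\ln\Lambda$. For each integer $j\ge0$ there is a time $t_j\le CRw_j\sqrt{\Delta_j}$ such that
\[
\Pr\big(X_a(D_{n_j}\Psi_{t_j}f)>\varepsilon\big)\le\ee^{-w_j}
\]
whenever $a\ge\Lambda^{j+1}/w$, $\|f\|_1\le1$ and $\|f\|_\infty\le a\ee^{\Delta_j}$.
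\end{mylem}

\begin{pf}
We use induction on $j$. Put $a'=a/\Lambda$ and $n=n_j/M$. Then $a'\ge\Lambda^j/w$ and $\|f\|_\infty\le a'\ee^{2\Delta_j}$.

\textit{Step 1: a splitting with a small remainder.} We construct a splitting (\ref{split}) with $\|h_l\|_1\le2^m$, $\|h_l\|_\infty\le2^m\|f\|_\infty$ and
\begin{equation}
\Pr\big(X_{2^{m+1}a'}(y)>\varepsilon/4\big)\le\tfrac12\ee^{-w_j}.\label{rem}
\end{equation}
For $j=0$, apply Lemma \ref{ent} with threshold $a'$, $\Delta=2\Delta_0$ and $\delta=\varepsilon/8$, and pad the sum with zeros. Here $T\le CRw$, and (\ref{rem}) holds because $n\ge2w$.

For $j\ge1$ we have $n=n_{j-1}$. Take $\nu_l=lt_{j-1}$ and $T=mt_{j-1}$, and define
\begin{align*}
Q_l&=\tfrac12D_n\Psi(\nu_l,\nu_{l-1}),\\
h_l&=2^{l-1}\Psi(\nu_l,\nu_{l-1})Q_{l-1}\cdots Q_1f.
\end{align*}
Inserting $I=G_n+D_n$ at each $\nu_l$ gives (\ref{split}) with $y=2^mQ_m\cdots Q_1f$. The $Q_l$ are independent contractions of $\ell_1$ and $\ell_\infty$, so the bounds on $h_l$ hold.

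Let $\|z\|_1\le1$ and $b\ge a'$. Apply the induction hypothesis to the truncation of $z$ at level $b\ee^{\Delta_{j-1}}$. It shows that
\begin{equation}
X_b(Q_lz)\le\varepsilon+X_{b\exp(\Delta_{j-1})}(z)\label{round}
\end{equation}
except with probability $\ee^{-w_{j-1}}$.

Suppose also that $\|z\|_\infty\le b\ee^{2\Delta_j}$, and apply $4M$ consecutive matrices $Q_l$ to $z$. We keep a counter $i\le2M$, initially zero, such that the current vector $z'$ satisfies
\[
X_{b\exp((2M-i)\Delta_{j-1})}(z')\le i\varepsilon.
\]
While $i<2M$, (\ref{round}) lets us increase the counter in each round, except with conditional probability $\ee^{-w_{j-1}}$. A failed round preserves the inequality by (\ref{X}). The counter ends below $2M$ only if at least $2M$ rounds fail. This has probability at most
\[
2^{4M}\ee^{-2Mw_{j-1}}\le\tfrac14\ee^{-w_j}.
\]
Otherwise the final vector has $X_b\le2M\varepsilon$.

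Use this first with $z=f$ and $b=a'$. On success, $Q_{4M}\cdots Q_1f=z_1+z_2$, where $\|z_1\|_\infty\le a'$, $\|z_2\|_1\le2M\varepsilon$ and $\|z_2\|_\infty\le a'\ee^{2\Delta_j}$. Use it again in the remaining $4M$ rounds, with $z=z_2/(2M\varepsilon)$ and $b=a'/(2M\varepsilon)\ge a'$. If both passes succeed, then
\[
X_{2^{m+1}a'}(y)\le2^m(2M\varepsilon)^2=\varepsilon/4.
\]
This proves (\ref{rem}).

\textit{Step 2: smoothing the summands.} Set
\[
t_j=T+6n_jR\sqrt{2\Delta_j}/\delta_0.
\]
The vector $f_l=2^{-m}G_nh_l$ is $n$-smooth, and $\|f_l\|_\infty\le a'\ee^{2\Delta_j}$. Write $\Psi(t_j,\nu_l)f_l=H_{t_j-\nu_l}f_l+y_l$. Lemma \ref{mean} gives $X_{a'}(D_{n_j}H_{t_j-\nu_l}f_l)\le\delta_0$.

Since $n=128w_j/\delta_0^2$, we have $32/(\delta_0n)\le a'$. By (\ref{c2}), $X_{a'}(y_l)\le\delta_0$ except with probability $\ee^{-2w_j}$. In that case
\[
X_{3a'}\big(D_{n_j}\Psi(t_j,\nu_l)f_l\big)\le3\delta_0.
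\]
Outside the event in (\ref{rem}), also $X_{2^{m+2}a'}(D_{n_j}\Psi(t_j,T)y)\le\varepsilon/2$. The thresholds add up to $(3m+4)2^ma'=a$, so
\[
X_a(D_{n_j}\Psi_{t_j}f)\le\varepsilon/2+3m2^m\delta_0=\varepsilon.
\]
The total failure probability is at most $\frac12\ee^{-w_j}+m\ee^{-2w_j}\le\ee^{-w_j}$, because $w_j\ge9$.

\textit{Step 3: the time used.} Let $x_j=t_j/(Rw_j\sqrt{\Delta_j})$. Then $x_0\le C$ and
\[
x_j\le mM^{-3/2}x_{j-1}+C=\tfrac12x_{j-1}+C.
\]
Hence the $x_j$ are bounded by a universal constant.
\end{pf}

\begin{mythm}\label{static}
Under Assumption \ref{a1}, for every $p\ge1$ and $q=\max\{p,\ln N,3\}$,
\[
T_p\le C\big(\tau+Rq\sqrt{\ln q}\big).
\]
\end{mythm}

\begin{pf}
Fix an agent $i$ and a vector $g\perp\one$ with $\|g\|_\infty\le1$. Let $j$ be least with $M^j\ge\ln q$. Put $w=9Mq/M^j\ge9$, $a=\Lambda^{j+1}/w$ and $n=n_j$. Then $w_j=9Mq$, $a\ge1/q$ and $\ee^{\Delta_j}\ge q$. So Lemma \ref{scales} applies to $\mathbf e_i$, with $t_j\le CRq\sqrt{\ln q}$. Except with probability $\ee^{-w_j}$, the vector $z=\Psi_{t_j}\mathbf e_i$ can be written as
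\[
z=G_nz+2f+z',
\]
with $\|f\|_1\le1$, $\|f\|_\infty\le a$ and $\|z'\|_1\le\varepsilon$.

Starting at time $t_j$, apply Lemma \ref{ent} to $f$ with threshold $1/n$, $\delta=\varepsilon$ and
\[
\Delta=\ln(an)=\ln(B\Lambda^{j+1}M^j)\le C\sqrt{\ln q}.
\]
This ends at a deterministic time $T_*\le CRq\sqrt{\ln q}$. Truncate the remainder of the splitting at level $2/n$.

Except with total probability $3\ee^{-w_j}$, we have now written $\Psi_{T_*}\mathbf e_i$ as a vector of $\ell_1$ norm at most $5\varepsilon$ plus four terms $4\Psi(T_*,\nu)f'$. In each term, $\nu\le T_*$ is a stopping time and $f'$ is an $n$-smooth vector determined at $\nu$. The terms come from $G_nz$, the two summands of the splitting, and the truncated remainder.

The definition of $\tau$ gives $\|V^kg\|_\infty\le2^{-\lfloor k/\tau\rfloor}$. Since $H_t$ is a Poisson mixture of the $V^k$, there is a universal $C_1$ such that $\|H_tg\|_\infty\le\varepsilon$ for $t\ge C_1\tau$. Put $T=T_*+C_1\tau$. Apply (\ref{c1}) with $\delta=\varepsilon$ to the four terms, noting that $\varepsilon^2n/64\ge w_j$. Except with probability $11\ee^{-w_j}$,
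\[
|\langle\Psi_T\mathbf e_i,g\rangle|\le5\varepsilon+4\cdot4\cdot2\varepsilon<\tfrac14.
\]
A union bound over $i$ and time reversal give $\Pr(\|\Psi_Tg\|_\infty>\frac14)\le11N\ee^{-w_j}$.

The number of slots by time $T$ is independent of the sequence $V(k)$, and is at most $2T$ with probability at least $\frac12$. As the maximum norm never increases,
\[
\Pr\big(\|\Phi(\lceil2T\rceil,0)g\|_\infty>\tfrac14\big)\le22N\ee^{-9Mq}\le4^{-p}.
\]
Thus $\|\Phi(\lceil2T\rceil,0)g\|_{\infty,p}\le\frac14+\frac14$, and $T_p\le\lceil2T\rceil$.
\end{pf}

\subsection{Dynamic Consensus}

Let $\Pi=I-\one\one^T/N$, and let $\zeta_{\max}\ge\|\Pi\zeta(0)\|_{\infty,p}$.

\begin{mythm}\label{dynamic}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $p\ge1$.

(a) For every integer $T\ge T_p$, every motion and every $k\ge1$, the error $\|\zeta(k)-\eta(k)\one\|_{\infty,p}$ is at most
\begin{align*}
\rho_p(k)={}&2^{-\lfloor k/T\rfloor}\zeta_{\max}+\mathcal L\sigma\sqrt{p/k}\\
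&+2\mathcal L\sum_{t=1}^k2^{-\lfloor\frac{k-t}T\rfloor}\Big(\sqrt2u_{\max}+\frac{4\sigma\sqrt q}t\Big).
\end{align*}
For $T=T_p$, the limit of $\rho_p(k)$ is at most
\[
6\mathcal Lu_{\max}T_p\le C\mathcal Lu_{\max}\big(\tau+Rq\sqrt{\ln q}\big).
\]

(b) Let $P(s)=s_x$, and suppose that $S$ contains a horizontal segment of length $2u_{\max}T_p$. For every $k\ge T_p$, some initial state and motion give
\[
\|\zeta(k)-\eta(k)\one\|_{\infty,p}\ge u_{\max}T_p/2.
\]
\end{mythm}

\begin{pf}
Let $d(t)=\hat\theta(t)-\hat\theta(t-1)$. By (\ref{alg}), the vectors $\zeta(k)$ and $\hat\theta(k)$ have the same average, and
\begin{equation}
\Pi\zeta(k)=\Phi(k,0)\Pi\zeta(0)+\sum_{t=1}^k\Phi(k,t)\Pi d(t).\label{duh}
\end{equation}
The vector $d(t)$ is independent of the later exchanges, and $\|\Pi d(t)\|_\infty\le2\|d(t)\|_\infty$. Apply (\ref{sub}) and Lemma \ref{kf} to each term. By Lemma \ref{kf} again, the average of $\hat\theta(k)$ differs from $\eta(k)$ by at most $\mathcal L\sigma\sqrt{p/k}$ in $L^p$. This proves the bound $\rho_p(k)$. Its limit is $4\sqrt2\mathcal Lu_{\max}T$, and Theorem \ref{static} completes (a).

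For (b), choose $g\perp\one$ with $\|g\|_\infty\le1$ and $\|\Phi(T_p-1,0)g\|_{\infty,p}>\frac12$. Let the agents rest at the midpoint of the segment before slot $k_1=k-T_p+1$. For $k_1\le t\le k$, give them the horizontal velocities $u_{\max}\Phi(t,k_1)g$. They stay on the segment.

Without noise, (\ref{duh}) gives the error $T_pu_{\max}\Phi(k,k_1)g$. Noise adds a term whose conditional mean, given the exchanges, is zero. Jensen's inequality proves (b).
\end{pf}

The motion in (b) is a flocking rule, in which two agents average their velocities whenever they communicate.

\subsection{Optimality of the Bound}

\begin{mypro}\label{low}
Under Assumption \ref{a1}, $T_p\ge T_1\ge c(\tau+N\ln N)$.
\end{mypro}

\begin{pf}
By Jensen's inequality, $V^{T_1}$ halves the maximum norm on $\one^\perp$. Hence $\|V^{2T_1}\Pi\|_{\infty\to\infty}\le\frac12$, which means $\tau\le2T_1$.

The second term is a coupon collector bound. We may assume $N\ge8$. Let $r_i=\sum_{e\ni i}c_e$. Since $\sum_ir_i\le2$, there is a set $A$ of $\lfloor N/2\rfloor$ agents with $r_i\le4/N$. Let $t=\lfloor N\ln N/12\rfloor$, and let $Z$ count the agents of $A$ with no exchange in the first $t$ slots. Each is counted with probability $(1-r_i)^t\ge N^{-1/2}$, so $\E Z\ge\sqrt N/3$.

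For two agents of $A$, the joint probability exceeds the product by a factor of at most $(1+4c_{ij})^t$. For each $i\in A$, at most $2\ln N$ agents $j$ have $c_{ij}>1/(4t)$. Therefore
\[
\E Z^2\le\ee(\E Z)^2+(1+2\ln N)\E Z,
\]
and $\Pr(Z>0)\ge c$. Take $g\perp\one$ with $\|g\|_\infty=1$ and $g=1$ on $A$. Then (\ref{sub}) gives $c\le2^{-\lfloor t/T_1\rfloor}$, which proves the claim.
\end{pf}

One might expect the upper bound to hold with $\tau+R\ln N$. The next theorem shows that it does not.

\begin{mythm}\label{sharp}
For every integer $\kappa\ge1$ there are arbitrarily large connected networks, with $c_e=1/(2N)$ on all links, such that
\[
T_1\ge c\kappa\tau\quad\text{and}\quad T_1\ge\frac c\kappa N\ln N\sqrt{\ln\ln N}.
\]
Consequently, no bound $T_1=O(\tau+\omega(N)R\ln N)$ with $\omega(N)=o(\sqrt{\ln\ln N})$ holds for all networks.
\end{mythm}

\begin{pf}
Let $d$ be a large integer, $n=\kappa d$ and $\ell=2^n$. A \textit{corridor} has hubs $0,\dots,n$, and hubs $j$ and $j+1$ are joined by $2^j$ internally disjoint paths of length $\ell$. We use continuous time, scaled so that each link rings at rate one. A \textit{particle} crosses a ringing link at its position with probability $\frac12$. Given the rings, its law after starting at $i$ is $\Psi_t\mathbf e_i$.

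\textit{Passage times.} Start the particle at hub $0$ of an isolated corridor. Call a move from one hub to a different hub a step. From an inner hub, a step goes up with probability $\frac23$. The expected number of steps taken from hub $0$ before reaching hub $n$ is at most two.

During a step, the distance from the last hub is a reflected simple random walk run until it reaches $\ell$. On average it makes $\ell$ visits to the hub, with mean holding time at most two, and $\ell^2-\ell$ other visits, with mean holding time one. Given the past, the duration of a step thus has mean $\ell^2+O(\ell)$ and variance $O(\ell^4)$.

Apply Kolmogorov's maximal inequality to the martingale parts of the hub index and of the elapsed time, and Markov's inequality to the number of steps from hub $0$. With probability at least $0.9$, for all $i\le2n$, step $i$ ends at hub $i/3+O(\sqrt n)$ and at time $i\ell^2+O(\ell^2\sqrt n)$. For large $n$, hub $n$ is not reached in these steps. On this event, up to time $T=n\ell^2$, each hub $j$ is visited only during the window
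\[
I_j=\{t\ge0:|t-3j\ell^2|\le C_0\ell^2\sqrt n\},
\]
where $C_0$ is universal.

\textit{The network.} Let $\beta=\exp(-2C_0\kappa\ell^2\sqrt n)$ and $J=\lceil10/\beta\rceil$. Take $J$ corridors and a star with center $o$ and $100J\ell^2$ leaves. In each corridor, join the hubs $d,2d,\dots,\kappa d$ to $o$ by \textit{exit} links. A corridor has at most $\ell^2$ vertices, so
\begin{equation}
\ln N\le C\kappa\ell^2\sqrt n,\qquad\ln\ln N\le Cn.\label{size}
\end{equation}
Assign each path link to an endpoint inside its path, each exit to its hub, and each star link to its leaf. No agent receives more than two links. Let $W_{ij}=\frac12$ when $\{i,j\}$ is assigned to $i$, and put the remaining probability on $W_{ii}$. Then $c_e=1/(2N)$ and $R\le2N$. In our time scale, slots occur at rate $2N$.

\textit{The mixing time is small.} At most $\ell$ paths meet at a hub, and an excursion into a path reaches its far end with probability $1/\ell$. From a hub with an exit, the particle therefore reaches $o$ before another hub with probability at least $\frac12$. From anywhere in a corridor, it reaches a hub with an exit in expected time $O(d\ell^2)$. So from every vertex, the expected time to reach and then leave $o$ is $O(d\ell^2)$, or $O(Nd\ell^2)$ slots.

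On leaving $o$, the particle is uniform on the neighbors of $o$, independently of the elapsed time. This law is within $0.02$ of the uniform law in total variation, and further steps do not increase the distance. By Markov's inequality, $\tau\le CNd\ell^2$.

\textit{The halving time is large.} For one corridor, let $F$ be the event that no exit rings during the window $I_j$ of its hub. Then $\Pr(F)\ge\beta$. Let $Z$ be the probability, given the rings, that the particle started at hub $0$ uses no exit up to time $T$. Conditioning on $F$ does not affect the other links, so $\E(Z\mid F)\ge0.9$. Hence $\Pr(Z\ge0.8)\ge\beta/2$.

The variables $Z$ of different corridors depend on disjoint sets of links and are independent. With probability at least $1-\ee^{-5}$, one of them is at least $0.8$.

Let $g$ be the indicator of all corridor vertices minus its average, which is at most $0.01$. By time reversal, $\E\|\Psi_Tg\|_\infty\ge0.79(1-\ee^{-5})>0.78$. With probability tending to one, at least $NT$ slots occur by time $T$. Thus $\E\|\Phi(NT,0)g\|_\infty>\frac12$ for large $d$, and $T_1>Nn\ell^2$. Both inequalities now follow from (\ref{size}) and $\tau\le CNd\ell^2$.

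Finally, suppose that $T_1\le C'(\tau+\omega(N)R\ln N)$ always holds. For a fixed $\kappa\ge2C'/c$, the first inequality gives $T_1\le4C'\omega(N)N\ln N$ on these networks. The second then rules out $\omega(N)=o(\sqrt{\ln\ln N})$.
\end{pf}

By Theorem \ref{dynamic}(b), both lower bounds carry over to the centroid error in a sufficiently large workspace.

\section{DISTRIBUTED MONITORING RULE}\label{mon}

Let $\phi$ be a past-time formula whose value at $k$ depends only on slots $k-k_0,\dots,k$. Let $A$ be the largest $\|\mathbf a\|_1$ among its atoms. Let $\boldsymbol\zeta^j$ collect the $v$ estimates of agent $j$, and let $\rho_{p,i}$ be the bound of Theorem \ref{dynamic} for the $i$-th GM. Given $0<\delta<1$ and $k>k_0$, put
\begin{gather*}
p=\max\{1,\ln(v(k_0+1)/\delta)\},\\
\mu(k)=\ee A\max_{i\le v}\ \max_{k-k_0\le t\le k}\rho_{p,i}(t).
\end{gather*}
Agent $j$ reports satisfaction if $r(\boldsymbol\zeta^j,\phi,k)>\mu(k)$ and violation if $r(\boldsymbol\zeta^j,\phi,k)<-\mu(k)$. Otherwise it gives no verdict.

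\begin{mycol}
Under Assumptions \ref{a1} and \ref{a2}, with probability at least $1-\delta$, no agent gives a wrong verdict at slot $k$. On the same event, every agent gives a verdict if $|r(\boldsymbol\eta,\phi,k)|>2\mu(k)$.
\end{mycol}

\begin{pf}
By Markov's inequality, the largest error for GM $i$ at slot $t$ exceeds $\ee\rho_{p,i}(t)$ with probability at most $\ee^{-p}$. Take a union bound over the $v(k_0+1)$ pairs $(i,t)$. Outside this event, every agent evaluates every atom in the window within $\mu(k)$. Sign changes, minima and maxima preserve this accuracy.
\end{pf}

\section{CASE STUDY}

We consider networks in which the active agent picks a neighbor uniformly. The usual model for a planar swarm is a \textit{disk graph}, whose vertices are points of the plane and whose links join the points at distance at most one.

\begin{mycol}
On connected disk graphs of bounded degree with uniform neighbor selection, $T_p=\Theta(\tau)$ for $1\le p\le N/\sqrt{\ln N}$. The constants depend only on the degree bound.
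\end{mycol}

\begin{pf}
Each $c_e$ is $\Omega(1/N)$, so $R=O(N)$ and $Rq\sqrt{\ln q}=O(N^2)$. A disk of radius $r\ge1$ contains $O(r^2)$ vertices. Hence one of the two centered coordinate vectors $f$ has $\|f\|_2^2=\Omega(N^2)$, while $f^TLf\le1$. So $1-\lambda_2=O(N^{-2})$. Since $\lambda_2^\tau\le\frac12$, we get $\tau=\Omega(N^2)$. Theorem \ref{static} and Proposition \ref{low} finish the proof.
\end{pf}

The table compares the orders of the steady-state bounds for $p=1$, in units of $\mathcal Lu_{\max}$. It uses the standard spectral gaps and mixing times \cite{LPW}. All three networks have $R=O(N)$. For the hypercube this follows from symmetry and the identity $\sum_ec_eb_e^TL^+b_e=N-1$.

\begin{center}\small
\begin{tabular}{lccc}
\hline
Network&Bound (\ref{old})&From (\ref{spectral})&Bound (\ref{new})\\
\hline
Ring&$N^{7/2}$&$N^3\ln N$&$N^3$\\
Square grid&$N^{5/2}$&$N^2\ln N$&$N^2$\\
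Hypercube&$N^{3/2}\ln N$&$N\ln^2N$&$N\ln N\ln\ln N$\\
\hline
\end{tabular}
\end{center}

The last column is the order of $\tau$, so it is attained under the conditions of Theorem \ref{dynamic}(b). On the complete graph, (\ref{spectral}) already matches Proposition \ref{low} and is smaller in order than the bound of Theorem \ref{static}.

These comparisons concern growth with $N$. The constant in our proof of Theorem \ref{static} is far too large for numerical use. An implementation can insert any certified upper bound on $T_p$, such as (\ref{spectral}), into Theorem \ref{dynamic}.

\section{CONCLUSION}

For a fixed connected network and Gaussian noise, we have bounded the expected steady-state error of the GMCA with KF by a multiple of $\mathcal Lu_{\max}(\tau+R\ln N\sqrt{\ln\ln N})$. The factor $\sqrt{\ln\ln N}$ is optimal among bounds of this form. When the first term dominates and the workspace is large enough, the mixing time gives the exact order of the worst centroid error. Practical constants remain to be found, as does an explicit formula for the order of $T_p$ on every individual network.

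\end{document}
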